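# Identification of Bilinear Dynamical Systems from a Single Noise Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The finite sample theory of bilinear systems was developed for noise that excites every state direction. We ask what happens when noise enters only $r$ of the $n$ directions, possibly just one. A typical stable linear system then needs $e^{\Omega(n/r)}$ samples. We show that one bilinear input makes the problem polynomial. For Gaussian random state matrices of strengths $p_0,\dots,p_m$, the state covariance obeys a Zipf law: its $j$-th eigenvalue has order $(r/j)^{1/s}$ for all $r\le j\le n$, where $\sum_k p_k^s=1$. After a polynomial burn-in, least squares on a trajectory of length $T$ has error of order $\sqrt{n(n/r)^{1/s}/T}$, and no estimator does better. No logarithmic factors are lost. We also show that a small random perturbation makes an arbitrary bilinear system polynomially learnable from one noise channel, provided the perturbed system is marginally mean-square stable.

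## I. Introduction

In a bilinear system the input modulates the coupling between states, as in many models from engineering and biology [2]. Sattar, Oymak and Ozay [1] showed that least squares learns such a system from one trajectory at the rate $\tilde O(\sqrt{n(m+1)/T})$, where $n$ and $m$ are the state and input dimensions. Their input acts only by multiplying the state, so all excitation originates in the process noise. They assume this noise is isotropic, and find that its *size* does not affect the error. We ask how its *rank* affects the error.

For linear systems the answer is discouraging. Isotropic noise gives a near-linear sample complexity [3], but Tsiamis and Pappas [4] showed that low-rank noise can make it exponential in $n$. Work on bilinear systems since [1] covers independent samples [5], partial observations [6] and bounded noise [7], and is surveyed in [8]. To our knowledge, none of it determines how the sample complexity grows with $n$ under low-rank noise.

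The relevant quantity is the smallest eigenvalue of the bilinear reachability Gramian. Zhao and Cortés [9] proved that certain restricted bilinear terms leave a hard-to-control linear network hard to control. Gramian spectra of random linear systems were studied in [10]. In the positive direction, words of logarithmic length in generic matrices span the whole matrix algebra [11]. For random unitary matrices, the spectral gap in [12] implies some polynomial lower bound on the Gramian. These results do not give the order of its eigenvalues.

Our contributions are as follows. (i) For the Gaussian ensemble used in the experiments of [1], we determine every eigenvalue of the state covariance up to a constant factor. (ii) We prove matching upper and lower bounds on the estimation error for every noise rank. They are polynomial in $n$ when $m\ge1$, whereas the lower bound is exponential when $m=0$. (iii) We prove a polynomial bound for random perturbations of arbitrary systems. The upper bounds use excitation accumulated over several time steps, an analysis that [1] proposed for future work.

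## II. Preliminaries and Problem Setup

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\rho(\cdot)$ is the spectral radius. Eigenvalues of a symmetric matrix are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. The orthogonal projection onto a subspace $V$ is $P_V$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants, also written $c$ and $C$. These are absolute in Theorems 1 and 4. In Theorems 2 and 3 they may depend on the fixed parameters $m,p_0,\dots,p_m,\alpha,\beta$, but not on $n,r,H,T,\delta$.

### A. Bilinear dynamical systems with low-rank noise

We study the system
$$x_{t+1}=A_0x_t+\sum_{k=1}^m u_t[k]A_kx_t+\sigma_wH\xi_{t+1},\qquad x_0=0,\tag{1}$$
with $x_t\in\mathbb R^n$. Unless stated otherwise, $m\ge1$.

**Assumption 1.** The vectors $u_t\sim\mathcal N(0,\sigma_u^2I_m)$ and $\xi_t\sim\mathcal N(0,I_r)$ are all independent, and $\sigma_u,\sigma_w>0$. The matrix $H\in\mathbb R^{n\times r}$ is deterministic and has orthonormal columns.

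The noise model of [1] is the case $r=n$. Dividing the states by $\sigma_w$ changes neither the matrices nor the estimator below, so we set $\sigma_w=1$. Put $d=n(m+1)$, $B_0=A_0$, $B_k=\sigma_uA_k$ for $k\ge1$, and
$$A_\star=[B_0\ \cdots\ B_m],\qquad \tilde x_t=\begin{bmatrix}1\\ u_t/\sigma_u\end{bmatrix}\otimes x_t,\qquad S_T=\sum_{t=1}^T\tilde x_t\tilde x_t^\top .$$
Then $x_{t+1}=A_\star\tilde x_t+H\xi_{t+1}$. From the trajectory $\{(u_t,x_t,x_{t+1})\}_{t=0}^T$ we form the least-squares estimator of [1], namely $\hat A=(\sum_{t=1}^Tx_{t+1}\tilde x_t^\top)S_T^{-1}$. Its error is
$$(\hat A-A_\star)^\top=S_T^{-1}WH^\top,\qquad W=\sum_{t=1}^T\tilde x_t\xi_{t+1}^\top.\tag{2}$$
A bound on $\|\hat A-A_\star\|$ also bounds $\|\hat A_0-A_0\|$ and each $\sigma_u\|\hat A_k-A_k\|$.

### B. Second moments of bilinear systems

For a word $\omega=k_1\cdots k_\ell$ over $\{0,\dots,m\}$, write $|\omega|=\ell$ and $B_\omega=B_{k_1}\cdots B_{k_\ell}$. The empty word gives the identity. Define
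$$\Gamma_L=\sum_{|\omega|<L}B_\omega HH^\top B_\omega^\top,\qquad \tilde A=\sum_{k=0}^mB_k\otimes B_k.$$
As in [1], the system is marginally mean-square stable if $\rho(\tilde A)\le1$. If $\rho(\tilde A)<1$, then $\Gamma_L$ increases to the stationary state covariance $\Gamma$. Let $\mathcal G_t=\sigma(u_0,\dots,u_{t-1},\xi_1,\dots,\xi_t)$.

**Lemma 1.** For fixed state matrices, $\mathbb E[\tilde x_t\tilde x_t^\top]=I_{m+1}\otimes\Gamma_t$. For $t\ge L$, we also have $\mathbb E[\tilde x_t\tilde x_t^\top\mid\mathcal G_{t-L}]\succeq I_{m+1}\otimes\Gamma_L$.

### C. Random bilinear systems

**Assumption 2.** We have $B_k=\sqrt{p_k}\,G_k$, where $p_0,\dots,p_m>0$ are fixed and $\sum_kp_k<1$. The entries of $G_0,\dots,G_m$ are i.i.d. $\mathcal N(0,1/n)$, independent of the inputs and the noise.

Define $s\in(0,1)$ and $\chi>0$ by
$$\sum_{k=0}^mp_k^s=1,\qquad \chi=\sum_{k=0}^mp_k^s\log\frac1{p_k}.\tag{3}$$
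We say that a *typical system* has a property if its probability under Assumption 2 tends to one as $n\to\infty$, uniformly in $r$ and $H$.

## III. Bilinear System Identification with Low-Rank Noise

We begin with a bound for a fixed system whose noise needs $L$ steps to reach every direction.

**Theorem 1 (Multi-step excitation).** Suppose Assumption 1 holds and $\Gamma_L\succeq\mu I_n$ for some $\mu>0$. For $\delta\in(0,1/2]$, let
$$D=d\log(1/\delta)+(m+1)\log\det(I_n+\Gamma_T/\mu).$$
If $T\ge CL3^LD$, then with probability at least $1-\delta$,
$$S_T\succeq\frac{T\mu}{4}I_d\qquad\text{and}\qquad\|\hat A-A_\star\|\lesssim\sqrt{\frac{D}{T\mu}}.$$

To obtain a polynomial bound, we need $L=O(\log n)$ and $1/\mu=n^{O(1)}$. In a linear system, $\Gamma_L$ is singular until $L\ge n/r$. A bilinear system has exponentially many words of length less than $L$. The next theorem shows that they excite essentially different directions until the state space is full.

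**Theorem 2 (Zipf law for the state covariance).** Suppose Assumption 2 holds, and fix $\beta>1/(s\chi)$. A typical system satisfies $\rho(\tilde A)<1$ and
$$\lambda_j(\Gamma)\asymp\min\{1,(r/j)^{1/s}\}\qquad\text{for all }1\le j\le n.$$
Moreover, it satisfies $\Gamma_L\succeq c\,(r/n)^{1/s}I_n$ for some $L\le\beta\log(n/r)+C$.

This leads to our main result.

**Theorem 3 (Optimal identification rate).** Suppose Assumptions 1 and 2 hold, and fix $\alpha>(\log3)/(s\chi)$.

(a) A typical system has the following property. For every $\delta\in(0,1/2]$ and $T\ge Cn(n/r)^\alpha\log(1/\delta)$, with probability at least $1-\delta$ over the trajectory,
$$\|\hat A-A_\star\|\lesssim\sqrt{\frac{n(n/r)^{1/s}\log(1/\delta)}{T}}.$$

(b) Let $\check A$ be any estimator, possibly using $H$, $\sigma_u$, $\sigma_w$ and the $p_k$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta-o(1)$ over the system and the trajectory,
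$$\|\check A-A_\star\|\gtrsim\min\left\{1,\sqrt{\frac{\delta\,n(n/r)^{1/s}}{T}}\right\}.$$
The term $o(1)$ tends to zero as $n\to\infty$, uniformly in $r,H,T,\delta$ and the estimator.

(c) In the linear case $m=0$, statement (b) holds with $e^{cn/r}$ in place of $(n/r)^{1/s}$.

If $\chi>\log3$, we may take $\alpha=1/s$. For every accuracy $\varepsilon$ below a constant, the number of samples that is necessary and sufficient at constant confidence is then
$$T\asymp\frac{n}{\varepsilon^2}\Big(\frac nr\Big)^{1/s}.\tag{4}$$
The condition $\chi>\log3$ holds whenever all $p_k<1/3$, and for all parameter values in the experiments of [1] (Section IV). If $\chi\le\log3$, the sample complexity is still polynomial, but we obtain (4) only for $\varepsilon^2\lesssim(n/r)^{1/s-\alpha}$.

At $r=n$, formula (4) gives the dependence on $n$ found in [1]. At $r=1$ it gives $n^{1+1/s}/\varepsilon^2$. By part (c), switching the input off makes the same matrix $A_0$ exponentially hard to learn, even though there are then fewer unknowns.

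Polynomial learnability also holds near every system, in the sense of smoothed analysis [16].

**Theorem 4 (Smoothed identification).** Suppose Assumption 1 holds, $n\ge2$, and $0<\eta\le1\le b$. Start from any $m+1$ matrices of norm at most $b$. Obtain $B_0,\dots,B_m$ by adding independent $\mathcal N(0,\eta^2/n)$ variables to all entries of two prescribed matrices among them. Put $\gamma=C\log(2b/\eta)$. With probability at least $1-C/n$ over the perturbation, both of the following hold.

(a) $\Gamma_L\succeq n^{-\gamma}I_n$ for $L=\lceil\log_2(n+1)\rceil$.

(b) If $\rho(\tilde A)\le1$, $\delta\in(0,1/2]$ and $T\ge T_\delta:=(m+1)n^\gamma\log(T/\delta)$, then $\|\hat A-A_\star\|\le\sqrt{T_\delta/T}$ with probability at least $1-\delta$.

When $m\ge2$, the matrix $A_0$ can be left unperturbed. It may therefore be one of the hard linear systems of [4]. The logarithmic dependence of $\gamma$ on $1/\eta$ is necessary. Indeed, perturbing two zero matrices with $\eta\le1/2$ gives $p_0=p_1=\eta^2$, and (4) then has exponent $1+2\log_2(1/\eta)$ at $r=1$.

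The improvement comes from noncommutativity. If the $B_k$ commute, then $\Gamma_L$ has rank at most $r\binom{L+m}{m+1}$. If also $\sum_k\|B_k\|^2$ is at most a constant less than one, then $\|\Gamma-\Gamma_L\|$ decays geometrically in $L$. Hence $\lambda_n(\Gamma)$ is exponentially small in $(n/r)^{1/(m+1)}$.

### A. Proof of Theorem 1

We use two lemmas, proved in Section III-E. The first is a standard hypercontractive estimate. Estimates of this kind are used for bilinear identification in [6], [8]. The second replaces a covering of the sphere by an average, in the spirit of [15].

**Lemma 2.** Let $f$ be a real function of $\ell$ independent standard Gaussian vectors, affine in each vector when the others are fixed. Then $\mathbb Ef^4\le3^\ell(\mathbb Ef^2)^2$.

**Lemma 3.** Let $M\succeq0$ be a $d\times d$ matrix with $d\ge2$, and let $v$ be uniform on the unit sphere. Then
$$\mathbb E_v\,e^{-v^\top Mv}\ge e^{-\lambda_{\min}(M)-2d}\det(I+M/d)^{-1/2}.$$

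Put $q=3^{L+1}$, $N=T/((L+1)q)$ and $M=NS_T/(T\mu)$. By taking $C$ large, we ensure that $T\ge4L$ and that $N/D$ exceeds any prescribed absolute constant. Note also that $D\ge d\log2$.

*(a) One direction:* Fix a unit vector $v$, and let $Y_t=(v^\top\tilde x_t)^2$ for $t\ge L$. Given $\mathcal G_{t-L}$, the variable $v^\top\tilde x_t$ is affine in each of the $L+1$ Gaussian vectors $(u_j/\sigma_u,\xi_{j+1})$, $t-L\le j\le t$. Lemma 1 gives $\mathbb E[Y_t\mid\mathcal G_{t-L}]\ge\mu$.

Let $Y_t'=\mu Y_t/\mathbb E[Y_t\mid\mathcal G_{t-L}]\le Y_t$. Its conditional mean is $\mu$. By Lemma 2, its conditional second moment is at most $q\mu^2$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$,
$$\mathbb E\big[e^{-Y_t/(q\mu)}\mid\mathcal G_{t-L}\big]\le1-\frac1{2q}\le e^{-1/(2q)}.$$
The variable $Y_t$ is $\mathcal G_{t+1}$-measurable. We can therefore iterate this bound along each residue class of $t$ modulo $L+1$. Hölder's inequality over the $L+1$ classes gives
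$$\mathbb E\,e^{-v^\top Mv}\le\exp\Big(-\frac{T-L+1}{2q(L+1)}\Big)\le e^{-3N/8}.\tag{5}$$

*(b) The determinant:* Let $X=I+S_T/(T\mu)$ and $R=I_{m+1}\otimes(I+\Gamma_T/\mu)$. Lemma 1 gives $\mathbb E\operatorname{tr}(R^{-1}X)\le d$. The AM–GM inequality gives $\det(R^{-1}X)\le(\operatorname{tr}(R^{-1}X)/d)^d$. By Markov's inequality, with probability at least $1-\delta/3$,
$$\log\det X\le\log\det R+d\log(3/\delta)\le3D.\tag{6}$$

*(c) All directions:* Average (5) over $v$ and apply Markov's inequality. With probability at least $1-\delta/3$, we have $\mathbb E_ve^{-v^\top Mv}\le(3/\delta)e^{-3N/8}$. Since $I+M/d\preceq(1+N/d)X$, Lemma 3 and (6) yield
$$\lambda_{\min}(M)\ge\frac{3N}8-\log\frac3\delta-2d-\frac d2\log\Big(1+\frac Nd\Big)-\frac{3D}2\ge\frac N4.$$
This is the claimed bound on $S_T$.

*(d) The error:* We use the self-normalized inequality [17, Theorem 1]. For predictable regressors $z_t$, conditionally standard Gaussian scalars $g_t$ and a fixed $V\succ0$, it states that with probability at least $1-\delta'$,
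$$\Big\|\bar V^{-1/2}\sum_tz_tg_t\Big\|^2\le\log\frac{\det\bar V}{\det V}+2\log\frac1{\delta'},\qquad \bar V=V+\sum_tz_tz_t^\top.$$
Take $z_t=\tilde x_t$, $V=T\mu I$ and $g_t=\xi_{t+1}^\top w$. Let $w$ range over a $1/2$-net of the unit sphere of $\mathbb R^r$ with at most $5^r$ points, and put $\delta'=5^{-r}\delta/3$. With probability at least $1-\delta/3$,
$$\|(S_T+T\mu I)^{-1/2}W\|^2\le4\big(\log\det X+2r\log5+2\log(3/\delta)\big).$$
By (6), the right side is $O(D)$. By step (c), $\|S_T^{-1}(S_T+T\mu I)^{1/2}\|^2\le20/(T\mu)$. Substituting these bounds into (2) proves the theorem. ∎

### B. Proof of Theorem 2

We assume throughout that $n$ is large. We use the following bound [18, Theorem II.13]. If an $n_1\times n_2$ matrix with $n_1\ge n_2$ has i.i.d. $\mathcal N(0,1/n)$ entries, then with probability at least $1-2e^{-nt^2/2}$ each of its singular values $\sigma$ satisfies
$$\big|\sigma-\sqrt{n_1/n}\big|\le\sqrt{n_2/n}+t.\tag{7}$$

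Define $G_\omega$ and $p_\omega$ as products along the word $\omega$. A *node* is a pair $a=(\omega,i)$ with $1\le i\le r$. It has length $|a|=|\omega|$, weight $p_a=p_\omega$ and vector $y_a=G_\omega He_i$. Its children are the nodes $ka=(k\omega,i)$, and $y_{ka}=G_ky_a$. The nodes form $r$ trees, and
$$\Gamma_L=\sum_{|a|<L}p_a\,y_ay_a^\top.\tag{8}$$

Order the nodes by decreasing weight. Break ties by increasing length, then lexicographically in $\omega$, then by $i$. The $r$ roots come first, each node precedes its children, and
$$a\text{ precedes }a'\ \Longrightarrow\ ka\text{ precedes }ka'.\tag{9}$$
Let $\pi_j$ be the weight of the $j$-th node. For a finite set $\mathcal P$ of nodes, let $K_{\mathcal P}$ have the columns $y_a$, $a\in\mathcal P$, in this order. Write $K_j$ when $\mathcal P$ consists of the first $j$ nodes.

We need two more lemmas. The second adapts the Gaussian tridiagonalization argument of [14] to trees.

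**Lemma 4.** Fix $m\ge0$ and $\epsilon>0$. There is a constant $C_\epsilon$ such that, with probability tending to one, $\|G_\omega\|^2\le C_\epsilon(1+\epsilon)^{|\omega|}$ for all words $\omega$.

**Lemma 5.** Let $\mathcal P$ be a deterministic set of at most $n$ nodes, closed under taking parents. There is a factorization $K_{\mathcal P}=QR$, with $Q^\top Q=I$ and $R$ square and upper triangular, such that $[G_0Q\ \cdots\ G_mQ]$ has i.i.d. $\mathcal N(0,1/n)$ entries.

*(a) The weights:* This step is the classical derivation of Zipf's law for randomly typed words [13]. For $j\ge r$, let $\partial_j$ be the set of children of the first $j$ nodes that are not themselves among the first $j$. Then
$$|\partial_j|=(m+1)j-(j-r)=mj+r.$$
By (3), replacing a node by all its children preserves the sum of the $s$-th powers of the weights. Hence $\sum_{a\in\partial_j}p_a^s=r$. Each $a\in\partial_j$ satisfies $p_{\min}\pi_j\le p_a\le\pi_j$. Therefore
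$$\pi_j\asymp(r/j)^{1/s}\quad(j\ge r),\qquad\pi_j=1\quad(j\le r).\tag{10}$$

*(b) The first $0.9n$ vectors are well conditioned:* Put $J=\lfloor0.9n\rfloor$ and
$$\kappa_j=\max\{\sigma_{\max}(K_j),\,1/\sigma_{\min}(K_j)\}.$$
This sequence is nondecreasing, and $\kappa_j=1$ for $j\le r$. We claim that a typical system has $\kappa_J\le C$.

Apply Lemma 5 to the first $J$ nodes, and write $K_i=Q_iR_i$ for the leading parts of the factorization. Fix $r<j\le J$. By (9), the nodes $a$ for which $ka$ is among the first $j$ nodes form an initial segment. Call its size $j_k$. These sizes are deterministic, and $\sum_kj_k=j-r$. Up to a permutation of columns,
$$K_j=[H\ \ G_0K_{j_0}\ \cdots\ G_mK_{j_m}]=F_j\operatorname{diag}(I_r,R_{j_0},\dots,R_{j_m}),\tag{11}$$
where $F_j=[H\ \ G_0Q_{j_0}\ \cdots\ G_mQ_{j_m}]$ and empty blocks are omitted.

By Lemma 5, $F_j=[H\ \ Y']$, where $Y'$ has i.i.d. $\mathcal N(0,1/n)$ entries. By rotational invariance, the law of the singular values of $F_j$ does not depend on $H$. To compute this law, we may take $H=Y(Y^\top Y)^{-1/2}$, where $Y$ is an independent $n\times r$ matrix of the same kind. Then
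$$F_j=[Y\ \ Y']\operatorname{diag}\big((Y^\top Y)^{-1/2},I\big).$$
Let $\epsilon_j=\sqrt{j/n}+n^{-1/4}\le0.96$. By (7), except with probability $2e^{-\sqrt n/2}$, the singular values of $[Y\ Y']$ lie in $[1-\epsilon_j,1+\epsilon_j]$. Those of its submatrix $Y$ then lie in the same interval. So the singular values of $F_j$ lie between $(1-\epsilon_j)/(1+\epsilon_j)$ and its reciprocal.

Take a union bound over $j$, and put $j'=\max_kj_k<j$. Then (11) gives
$$\kappa_j\le\frac{1+\epsilon_j}{1-\epsilon_j}\,\kappa_{j'}\le e^{50\epsilon_j}\kappa_{j'}.\tag{12}$$
Some child of the $j'$-th node is among the first $j$ nodes, so $\pi_{j'}\ge\pi_j/p_{\max}$. Iterate $j\mapsto j'$, starting from $J$, until the index is at most $r$. By (10), the $i$-th index is at most $Cn\,p_{\max}^{is}$ as long as it exceeds $r$. The iteration therefore has $O(\log n)$ steps, and along it
$$\sum\epsilon_j\le C\sum_{i\ge0}p_{\max}^{is/2}+O(n^{-1/4}\log n)\le C.$$
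Together with (12), this proves the claim.

*(c) Most of these nodes are short:* For $\theta>0$, let $\psi=\sum_kp_k^{s+\theta}<1$. As $\theta\to0$, we have $\theta^{-1}\log(1/\psi)\to\chi$. Since $\beta>1/(s\chi)$, we can fix $\theta$ with $\beta\log(1/\psi)\ge\theta/s$.

By (10), $\pi_J\asymp(r/n)^{1/s}$. The number of nodes among the first $J$ with length at least $\ell$ is thus at most
$$\sum_{|a|\ge\ell}\Big(\frac{p_a}{\pi_J}\Big)^{s+\theta}=\frac{r\,\pi_J^{-s-\theta}\psi^\ell}{1-\psi}\le Cn\,(n/r)^{\theta/s}\psi^\ell.$$
This is at most $0.1n$ for $\ell=\lceil\beta\log(n/r)\rceil+C'$, with $C'$ a large enough integer. Let $\mathcal P$ consist of the nodes among the first $J$ with length less than $\ell$. This set is deterministic and closed under taking parents, and $|\mathcal P|\ge0.75n$.

*(d) Lower bounds:* Apply Lemma 5 again, now to $\mathcal P$, and write $K_{\mathcal P}=QR$. The columns of $K_{\mathcal P}$ are among those of $K_J$, so $K_{\mathcal P}K_{\mathcal P}^\top\succeq\kappa_J^{-2}QQ^\top$. Put $L=\ell+1$. Keeping in (8) only the nodes $0a$ and $1a$ with $a\in\mathcal P$ gives
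$$\Gamma_L\succeq p_{\min}\pi_J\kappa_J^{-2}\,[G_0Q\ \ G_1Q][G_0Q\ \ G_1Q]^\top.$$
The Gaussian matrix $[G_0Q\ \ G_1Q]$ has $n$ rows and at least $1.5n$ columns. By (7), its $n$-th singular value is at least $0.2$ with probability tending to one. Hence $\Gamma_L\succeq c(r/n)^{1/s}I$.

This gives the lower bound on $\lambda_j(\Gamma)$ for $j>J$. For $j\le J$, we use $\Gamma\succeq\pi_jK_jK_j^\top$, which gives $\lambda_j(\Gamma)\ge\pi_j\kappa_J^{-2}$.

*(e) Stability and upper bounds:* Apply Lemma 4 with $(1+\epsilon)\sum_kp_k<1$. It gives
$$\sum_\omega\|B_\omega\|^2\le C.\tag{13}$$
Since $\tilde A^t=\sum_{|\omega|=t}B_\omega\otimes B_\omega$, it follows that $\rho(\tilde A)<1$. It also follows that $\|\Gamma\|\le C$, which is the required bound on $\lambda_i(\Gamma)$ for $i<2r$.

Now let $r\le j\le n/2$. Write $\Gamma=\Gamma'+\Gamma''$, where $\Gamma'$ collects the terms of the first $j$ nodes. Every other node lies in the subtree of exactly one $a\in\partial_j$, and $\|y_a\|\le\kappa_J\max_k\|G_k\|\le C$. By (13),
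$$\operatorname{tr}\Gamma''=\sum_{a\in\partial_j}p_a\sum_\omega\|B_\omega y_a\|^2\le Cj\pi_j.$$
The matrix $\Gamma'$ has rank at most $j$. Weyl's inequality therefore gives
$$\lambda_{2j}(\Gamma)\le\lambda_j(\Gamma'')\le\frac{\operatorname{tr}\Gamma''}{j}\le C\pi_j.$$
For $2r\le i\le n$, take $j=\lfloor i/2\rfloor$ and use (10). ∎

### C. Proof of Theorem 3

*(a) Upper bound:* Choose $\beta$ with $1/(s\chi)<\beta<\alpha/\log3$. Take $L$ and $\mu=c(r/n)^{1/s}$ from Theorem 2. Then $L3^L\lesssim(n/r)^\alpha$. By the Zipf law and $n^n/n!\le e^n$,
$$\log\det(I+\Gamma_T/\mu)\le\sum_{j=1}^n\log\big(1+C(n/j)^{1/s}\big)\lesssim n.$$
Thus $D\lesssim n\log(1/\delta)$, and Theorem 1 gives the claim.

*(b) Lower bound:* Complete $H$ to an orthogonal matrix $[H\ H_\perp]$. Put $\Theta=H^\top A_\star$ and $\Theta_\perp=H_\perp^\top A_\star$. The rows of $\Theta$ are independent of each other and of $\Theta_\perp$. Each is centered Gaussian with covariance
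$$\Lambda=n^{-1}\operatorname{diag}(p_0,\dots,p_m)\otimes I_n.$$

Reveal $\Theta_\perp$ to the estimator. Given $\Theta_\perp$ and the inputs, the vectors $H^\top x_t$ determine the trajectory, because $H_\perp^\top x_{t+1}=\Theta_\perp\tilde x_t$. Their joint density is proportional to
$$\exp\Big(-\frac12\sum_{t=0}^T\|H^\top x_{t+1}-\Theta\tilde x_t\|^2\Big).$$
By Bayes' rule, the first row $\vartheta$ of $\Theta$ is conditionally Gaussian given the data, with covariance $(\Lambda^{-1}+S_T)^{-1}$.

By Theorem 2, a typical system satisfies
$$\lambda_{\lfloor n/2\rfloor+1}(\Gamma)\le\bar\lambda:=C(r/n)^{1/s}.\tag{14}$$
Fix such a system. Let $E$ be the tensor product of $\mathbb R^{m+1}$ with the span of the last $\lceil n/2\rceil$ eigenvectors of $\Gamma$, so that $\dim E\ge d/2$. By Lemma 1 and Markov's inequality, with probability at least $1-\delta$,
$$\operatorname{tr}(P_ES_T)\le T\bar\lambda\dim(E)/\delta.$$
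At least half the eigenvalues of the compression of $S_T$ to $E$ are then at most $2T\bar\lambda/\delta$. By interlacing, $S_T$ has at least $k=\lceil d/4\rceil$ eigenvalues that are at most $2T\bar\lambda/\delta$.

This last event depends only on the data, and has overall probability at least $1-\delta-o(1)$. On it, the conditional covariance of $\vartheta$ has $k$ eigenvalues that are at least
$$\tau=\big(n/p_{\min}+2T\bar\lambda/\delta\big)^{-1}.$$
Let $\check\vartheta$ be the first row of $H^\top\check A$. The Gaussian measure of a ball is largest when the ball is centered at the mean (Anderson's inequality). On the same event, with $g\sim\mathcal N(0,I_k)$,
$$\mathbb P\big(\|\check\vartheta-\vartheta\|^2\le\tau k/2\ \big|\ \text{data}\big)\le\mathbb P(\|g\|^2\le k/2)\le8/k.$$
Finally, $\|\check A-A_\star\|\ge\|\check\vartheta-\vartheta\|$ and $\tau k\gtrsim\min\{1,\delta n/(T\bar\lambda)\}$.

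*(c) Linear systems:* Part (b) used $m\ge1$ only through (14). Let $m=0$ and $\ell=\lfloor n/(2r)\rfloor$. Then $\Gamma_\ell$ has rank at most $\lfloor n/2\rfloor$. Lemma 4, with $(1+\epsilon)p_0<1$, gives
$$\lambda_{\lfloor n/2\rfloor+1}(\Gamma)\le\sum_{t\ge\ell}\|B_0^t\|^2\le Ce^{-cn/r}$$
for a typical system. Use this value of $\bar\lambda$ in part (b). ∎

### D. Proof of Theorem 4

The matrix $\Gamma_L$ is symmetric in the $B_k$, so we may call the perturbed matrices $B_0$ and $B_1$. By (7), both have norm at most $4b$, except with probability $4e^{-n/2}$.

*(a) Growing a subspace:* We use a bilinear version of the staircase construction for linear systems (see [4]). Let $V_0=\{0\}$, and let $V_1$ be the span of the first column of $H$. For $1\le j<L$, let the columns of $U_j$ be an orthonormal basis of $V_j\cap V_{j-1}^\perp$. Set
$$Z_j=[B_0U_j\ \ B_1U_j],\qquad V_{j+1}=V_j+\operatorname{range}Z_j.$$
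Let $Z_j'$ be $P_{V_j^\perp}Z_j$ written in an orthonormal basis of $V_j^\perp$.

The construction up to $V_j$ and $U_j$ uses the perturbations only on $V_{j-1}$. Conditionally on these steps, as in the proof of Lemma 5, $Z_j'$ is a fixed matrix plus i.i.d. $\mathcal N(0,\eta^2/n)$ entries. It has full rank almost surely. By induction, $\dim V_j=\min\{2^j-1,n\}$, so $V_L=\mathbb R^n$. The matrix $Z_j'$ has $n_j=n-2^j+1$ rows and $2^j$ columns. Let $\sigma_j$ be its smallest nonzero singular value. On the norm event, $\sigma_j\le\|Z_j\|\le6b$.

*(b) The loss in one step:* Write $v\in V_{j+1}$ as $v_1+v_2$, with $v_1\in V_j$ and $v_2\perp V_j$. Then $\|Z_j^\top v\|\ge\sigma_j\|v_2\|-6b\|v_1\|$. Hence
$$\|v\|\le\frac{6b}{\sigma_j}\big(2\|v_1\|+\|Z_j^\top v\|\big).$$
By Cauchy–Schwarz,
$$P_{V_j}+Z_jZ_j^\top\succeq\frac{\sigma_j^2}{180b^2}P_{V_{j+1}}.$$
Suppose $\Gamma_j\succeq\mu_jP_{V_j}$, which holds for $j=1$ with $\mu_1=1$. The matrix $\Gamma_{j+1}$ dominates $\Gamma_j$. It also dominates $B_0\Gamma_jB_0^\top+B_1\Gamma_jB_1^\top\succeq\mu_jZ_jZ_j^\top$. Averaging the two bounds, we may take
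$$\mu_{j+1}=\frac{\mu_j\sigma_j^2}{360b^2}.\tag{15}$$

*(c) The singular values:* Suppose first that $2^j\le n/4$, so that $n_j\ge3n/4$. Bounding the Gaussian density by its maximum gives $\mathbb P(\|Z_j'z\|\le2t)\le(4t/\eta)^{n_j}$ for each fixed unit vector $z$. Put $t=\eta^2/(576b)$. There is a $t/(6b)$-net of the unit sphere with at most $(18b/t)^{n_j/2}$ points. Therefore
$$\mathbb P(\sigma_j\le t,\ \|Z_j\|\le6b)\le(288bt/\eta^2)^{n_j/2}\le2^{-n/4}.$$

At most two steps have $n/4<2^j\le n$. For these, pass to a square submatrix of $Z_j'$ of maximal size. This can only lower $\sigma_j$. Its least singular value is at least $n^{-1/2}$ times the least distance from a column to the span of the others. Given the other columns, each distance is the absolute value of a Gaussian variable with variance $\eta^2/n$. A union bound gives $\mathbb P(\sigma_j\le\eta n^{-3})\le1/n$.

Substituting into (15), with probability at least $1-C/n$,
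$$\mu_L\ge n^{-12}(c\eta/b)^{4\log_2n}\ge n^{-C_1\log(2b/\eta)}$$
for an absolute constant $C_1$. This proves statement (a).

*(d) The estimation error:* Suppose $\rho(\tilde A)\le1$. In a Schur form of $\tilde A$, the diagonal part has norm at most one. The strictly triangular part has norm at most $\nu=1+16(m+1)b^2$. A product of these two parts vanishes if it has $n^2$ strictly triangular factors. Hence $\|\tilde A^t\|\le(1+t\nu)^{n^2}$.

Since $\operatorname{vec}\Gamma_T=\sum_{t<T}\tilde A^t\operatorname{vec}(HH^\top)$, we get $\log(1+\|\Gamma_T\|)\lesssim n^2\log(2bT)$ for $T\ge m+1$. With $\mu=\mu_L$, this gives
$$D\lesssim(m+1)\big(n\log(1/\delta)+n^3\log(2bT)+n\log(1/\mu_L)\big).$$
Also $L3^L\lesssim n^2$. If the constant in $\gamma$ is large enough, $T_\delta$ exceeds both $L3^LD$ and $D/\mu_L$ by any prescribed absolute factor. Theorem 1 now gives statement (b). ∎

### E. Proofs of Lemmas 1–5

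*Proof of Lemma 1.* The vectors $u_t$ and $\xi_{t+1}$ are centered, and independent of each other and of $\mathcal G_t$. Hence
$$\mathbb E[x_{t+1}x_{t+1}^\top\mid\mathcal G_t]=\sum_kB_kx_tx_t^\top B_k^\top+HH^\top,\qquad \mathbb E[\tilde x_t\tilde x_t^\top\mid\mathcal G_t]=I_{m+1}\otimes x_tx_t^\top.$$
Iterating the first identity gives
$$\mathbb E[x_tx_t^\top\mid\mathcal G_{t-L}]=\Gamma_L+\sum_{|\omega|=L}B_\omega x_{t-L}x_{t-L}^\top B_\omega^\top.$$
Both claims follow, the first by taking $L=t$ and using $x_0=0$. ∎

*Proof of Lemma 2.* We use induction on $\ell$, the case $\ell=0$ being trivial. Write $f=f_0+\sum_{i\ge1}g[i]f_i$, where $g$ is the last Gaussian vector. Each $f_i$ is separately affine in the other vectors. Integrating over $g$ gives $\mathbb Ef^4\le3\,\mathbb E(\sum_{i\ge0}f_i^2)^2$. By Minkowski's inequality and the induction hypothesis,
$$(\mathbb Ef^4)^{1/2}\le\sqrt3\sum_i(\mathbb Ef_i^4)^{1/2}\le3^{\ell/2}\sum_i\mathbb Ef_i^2=3^{\ell/2}\,\mathbb Ef^2.\qquad∎$$

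*Proof of Lemma 3.* Rotate so that $M=\operatorname{diag}(\lambda_{\min}(M),M')$, and write $v=(v_1,y)$. On the unit ball $\mathbb B$ of $\mathbb R^{d-1}$, the vector $y$ has density $a(1-\|y\|^2)^{-1/2}\ge a$. The normalizing constant satisfies
$$a\operatorname{vol}(\mathbb B)=\mathbb E|v_1|\ge\mathbb Ev_1^2=1/d\ge e^{-d}.$$
The ellipsoid $\{y:y^\top(I+M'/d)y\le1\}$ lies in $\mathbb B$. Its volume is at least $\operatorname{vol}(\mathbb B)\det(I+M/d)^{-1/2}$. On it, $v^\top Mv\le\lambda_{\min}(M)+d$. Restricting the expectation to this ellipsoid proves the lemma. ∎

*Proof of Lemma 4.* We use the strong convergence theorem for real Gaussian matrices [19]. It states that the norm of any fixed noncommutative polynomial in the $G_k$ and their transposes converges almost surely to the norm of the same polynomial in a free circular system $c_0,\dots,c_m$ and its adjoints.

On Fock space, $c_k=a_k+b_k^*$, where the $a_k$ and $b_k$ are isometries with mutually orthogonal ranges. Since $b_i^*a_j=0$, a word of length $\ell$ in the $c_k$ expands into at most $\ell+1$ nonzero terms. Each has norm at most one.

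Thus, for fixed $\ell_0$ and with probability tending to one, $\|G_\omega\|\le\ell_0+2$ for all $|\omega|\le\ell_0$. Splitting an arbitrary word into blocks gives $\|G_\omega\|\le(\ell_0+2)^{1+|\omega|/\ell_0}$. Choose $\ell_0$ with $(\ell_0+2)^{2/\ell_0}\le1+\epsilon$. ∎

*Proof of Lemma 5.* Let $y_1,y_2,\dots$ be the columns of $K_{\mathcal P}$, and obtain $q_1,q_2,\dots$ by Gram–Schmidt. If a residual vanishes, choose a unit vector orthogonal to the earlier $q_i$ by a fixed measurable rule. Let $\mathcal H_j=\sigma(G_kq_i:i\le j,\ 0\le k\le m)$.

Each $y_j$ is either a column of $H$, or equals $G_ky_l=\sum_{i\le l}(q_i^\top y_l)G_kq_i$ for some $k$ and $l<j$. By induction, $y_j$ and $q_j$ are $\mathcal H_{j-1}$-measurable.

We claim that, given $\mathcal H_{j-1}$, the restrictions of the $G_k$ to $\{q_1,\dots,q_{j-1}\}^\perp$ have jointly i.i.d. $\mathcal N(0,1/n)$ entries in any orthonormal basis determined by $\mathcal H_{j-1}$. This holds for $j=1$. Suppose it holds for $j$. Given $\mathcal H_{j-1}$, the vector $q_j$ is a fixed unit vector in that subspace. So the vectors $G_kq_j$ are conditionally i.i.d. $\mathcal N(0,I_n/n)$, and are conditionally independent of the restrictions to $\{q_1,\dots,q_j\}^\perp$. This proves the claim for $j+1$.

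In particular, the conditional law of $(G_kq_j)_k$ does not depend on the earlier vectors. All the vectors $G_kq_j$ are therefore i.i.d. $\mathcal N(0,I_n/n)$. ∎

## IV. Examples

The values in this section are computed from (3), not from simulations.

*Equal strengths:* If every $p_k$ equals $p$, then $1/s=\log(1/p)/\log(m+1)$ and $\chi=\log(1/p)$. With one input and $p_0=p_1=1/4$, the eigenvalues of $\Gamma$ decay as $(r/j)^2$. The sample complexity is $\Theta(n^3/(r^2\varepsilon^2))$.

*Input strength:* The experiments of [1] use $m=4$ and Gaussian matrices scaled to spectral radii $0.6$ for $A_0$ and $1/4$ for the others. For large $n$, this corresponds to $p_0=0.36$ and $p_k=\sigma_u^2/16$. Table I lists the exponents at the input levels used there. In each case $\chi>\log3\approx1.1$, so (4) applies. With one noise channel, the input strength determines the *exponent* of the dimension.

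| $\sigma_u$ | 0.3 | 0.6 | 1.0 | 1.2 | 1.5 |
|---|---|---|---|---|---|
| $s$ | 0.458 | 0.578 | 0.731 | 0.813 | 0.950 |
| $\chi$ | 2.6 | 2.3 | 1.9 | 1.8 | 1.6 |
| $1+1/s$ | 3.18 | 2.73 | 2.37 | 2.23 | 2.05 |

*Table I: For $r=1$, the sample complexity is $\Theta(n^{1+1/s}/\varepsilon^2)$.*

## V. Conclusions

We have shown that a bilinear input spreads low-rank noise over the state space in logarithmic time. For Gaussian random systems, (i) the state covariance follows a Zipf law down to its last eigenvalue, and (ii) least squares attains the optimal error $\sqrt{n(n/r)^{1/s}/T}$ after a polynomial burn-in. Polynomial learnability extends to marginally mean-square stable random perturbations of arbitrary systems.

Two questions remain open. When $\chi\le\log3$, we do not know whether a burn-in longer than $n(n/r)^{1/s}$ is necessary. Also, our lower bound concerns white Gaussian inputs, and designed inputs might achieve a smaller exponent.
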